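# How Many Guesses Does Efficient Top-k Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-$k$ loss functions were introduced to train linear classifiers that are evaluated with $k$ guesses. We ask what efficient training can guarantee when some linear classifier on $d$ features and $m$ classes has zero top-$k$ error, with no margin assumed. First, even for $k=2$ and $d=15$, it is NP-hard to find a linear classifier that fits the sample with $m^{1/26}$ guesses. Unless P = NP, no tractable loss on linear scores avoids this. Second, a different kind of output removes the dependence on $m$. We train pairwise classifiers in polynomial time and obtain one ranking whose top-$O(dk)$ error is at most $O(d)$ times the best linear top-$k$ error, plus $\varepsilon$, for every distribution and all $k$ at once. Third, a polynomial factor in $d$ is necessary. For each polynomial bound on the learner's resources, there is a constant $k$ for which $d^{\Omega(1)}$ guesses are needed. This holds unconditionally for statistical query learners, and for all learners if continuous LWE is exponentially hard.

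**Index Terms.** Multiclass classification, top-$k$ error, list learning, hardness of approximation, boosting

## 1 Introduction

When classes overlap and each example carries one label, it is natural to allow a classifier several guesses. Lapin, Hein and Schiele [1] studied loss functions for this setting. They showed that softmax is calibrated for every top-$k$ error. They also pointed out that calibration does not settle the matter for linear classifiers, since a convex loss can be large on an example whose top-$k$ error is zero. They proposed convex top-$k$ losses to reduce this effect and a nonconvex loss to remove it.

The underlying question is whether *any* efficient method can find a good top-$k$ classifier when a good linear one exists. For $k=1$ and separable data, linear programming does so. For $k\ge2$, we let the learner use $K\ge k$ guesses and ask how large $K$ has to be. The answer depends on whether the output must itself be linear (Table 1).

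**Table 1.** Guesses needed by efficient learners on top-$k$ separable data.

| Output | Setting | Guesses | Condition |
|---|---|---|---|
| Linear | $k=1$ | $1$ suffices (classical) | none |
| Linear | $k=2$, $d=15$, zero training error | more than $m^{1/26}$ (Thm. 1) | P ≠ NP |
| Pairwise votes | all $k$ and $d$, error $\varepsilon$ | $O(dk)$ suffice (Thm. 2) | none |
| Arbitrary | resources $d^L$, constant $k=k(L)$, error $1/10$ | $\Omega(d^{c(L)})$ (Thm. 3) | statistical queries, or Assumption 1 |

Our contributions are the following.

- In § 3, we show that fitting a linear classifier to top-2 separable data is NP-hard in fixed dimension, even with polynomially many guesses. The reduction is deterministic and does not use the PCP theorem.
- In § 4, we give a polynomial-time learner whose number of guesses is independent of the number of classes. On the distributions that are hard in § 3, it needs a constant number. Its main tool is the top-$k$ simplex of [1], [2], used here to constrain boosting.
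- In § 5, we show that the factor $d$ in the number of guesses cannot be reduced to $d^{o(1)}$, under the conditions in Table 1.

## 2 Related Work

**Top-$k$ losses and calibration.** The top-$k$ SVM and the top-$k$ simplex come from [2], and the entropic versions from [1]. Later work studied which surrogates are consistent and bounded their excess risk [3], [4], [5]. These results do not bound the top-$k$ error of an efficiently trained classifier in terms of the best linear top-$k$ error alone.

**List learning.** The statistical theory of predicting lists is developed in [6], [7], without a bound on running time. The list perceptron of [8] is efficient, but it assumes that the true label has the highest linear score. Rankings built from one-vs-one classifiers are studied in [9].

**Hardness with linear output.** Separating data by two halfspaces is NP-hard [10], and so is approximating the least number of violated linear inequalities [11]. In these results the dimension grows. We fix the dimension and let the number of classes grow.

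Lemma 1 concerns sparse satisfying assignments of monotone circuits, where PCP methods give nearly polynomial gaps [12]. Encoding a witness so that it can be recovered from short lists goes back to Umans [13], and PCP-free gaps for list assignments appear in [14]. Polynomial gaps have recently been reached for lattice problems (see [15]), to our knowledge with encodings that also tabulate polynomial evaluations. We prove Lemma 1 in full but claim no priority for it in isolation.

**Boosting and noise.** Weights on pairs of an example and a wrong label are used in [16], and entropic boosting with capped weights in [17]. Our weak learner is the subsampling method of Kearns and Li [18]. The step we add is that the top-$K$ simplex turns top-$k$ ambiguity into noise of rate $k/K$.

**Hardness with arbitrary output.** Tiegel [19] proves a $d^{\Omega(k)}$ statistical query bound for intersections of $k$ halfspaces, a problem that corresponds to $K=k$ and $m=k+1$. Multiclass lower bounds under label noise appear in [20]. In § 5 we use a known device, a polynomial that follows a periodic function on a window [21], [22], [23]. We combine many copies of it to obtain exactly separable data with $K\gg k$.

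## 3 Top-k Learning with Linear Classifiers

We first fix notation and state the hardness result. We then construct a gap problem for circuits (§ 3.1) and convert it into a training sample (§ 3.2). All proofs are in the appendices.

**Notation.** Let $[m]=\{1,\dots,m\}$. A classifier is a map $f:\mathbb R^d\to\mathbb R^m$. It is linear if $f_y(x)=\langle w_y,x\rangle$ for all $y$. It makes a **top-$k$ error** on $(x,y)$ if
$$|\{j\ne y: f_j(x)\ge f_y(x)\}|\ge k .$$
Unlike [1], we count ties against the classifier, since otherwise $f=0$ would be perfect. We write $\mathrm{err}_k(f)$ for the probability of a top-$k$ error and $\mathrm{opt}_k$ for its infimum over linear classifiers. A sample or distribution is **top-$k$ separable** if some linear classifier has zero top-$k$ error on it. Features are rational, and running times may depend polynomially on their bit length.

**Theorem 1.** *Given a sample in $\mathbb Q^{15}$ with $m$ classes and an integer $K\ge\max\{2,m^{1/26}\}$, it is NP-hard to distinguish between the following cases:*

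1. *the sample is top-2 separable;*
2. *the sample is not top-$K$ separable.*

*Moreover, unless NP = RP, no learner running in time $\mathrm{poly}(m,1/\varepsilon)$ outputs, with probability $2/3$, a linear classifier of top-$\lfloor m^{1/26}\rfloor$ error at most $\varepsilon$ for every top-2 separable distribution on $\mathbb Q^{15}\times[m]$.*

The theorem applies to every loss, convex or not, that can be minimized over linear classifiers in polynomial time. It also shows a computational cost of single-label annotation. If a separating classifier revealed both of its top two labels on each example, linear programming would fit the sample.

### 3.1 A Gap for Monotone Circuits

We start from positive 1-in-3 SAT, which is NP-complete [24]. The task is to find $\omega\in\{0,1\}^N$ with exactly one $1$ in each of a given list of triples, called clauses. By padding, we assume at most $N$ clauses. Our circuits have AND and OR gates of fan-in two.

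**Lemma 1.** *Given such a formula and an integer $K\ge2$, one can construct in time $\mathrm{poly}(N,K)$ a monotone circuit of size $O(N^7K^{12})$, with its inputs partitioned into blocks, such that:*

1. *if the formula is satisfiable, the circuit accepts an assignment with exactly one true input in each block;*
2. *if the circuit accepts an assignment with at most $2K$ true inputs in each block, the formula is satisfiable.*

Each block holds one fingerprint of a prefix of $\omega$, together with the next bit. If few prefixes are in play, some fingerprint tells them apart, and its block then permits only few extensions.

### 3.2 From Circuits to Samples

**Proposition 1.** *Given a monotone circuit with $s$ nodes and inputs partitioned into blocks, and an integer $K\ge2$, one can construct in time $\mathrm{poly}(s,K)$ a sample in $\mathbb Q^{15}$ with $O(Ks^2)$ classes such that:*

1. *if the circuit accepts an assignment with exactly one true input in each block, the sample is top-2 separable;*
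2. *if the sample is top-$K$ separable, the circuit accepts an assignment with at most $2K$ true inputs in each block.*

The construction uses two kinds of classes. A *group* has many more than $K$ classes, so a correctly ranked label must beat almost all of them. Groups therefore enforce linear inequalities, which we use to evaluate the circuit. A *single* class belongs to an input. If that input is true, its single class uses up a guess at one of two examples shared by the block.

**Classes.** By inserting gates of the form $A\wedge A$, we may assume that the output is an AND gate and that no OR gate feeds an OR gate. Let $s$ count the resulting inputs and gates, and set
$$M=15Ks,\qquad \sigma=(2^{s+2}+1)M .$$
There is one group for each node, and there are two reference groups $O$ and $R$. Group $A$ consists of the classes $(A,1),\dots,(A,M)$. Each input $b$ also has a single class $\hat b$. For a block $v$, let $S_v=\{\hat b:b\in v\}$. We call the groups and the sets $S_v$ *families*. If there are $J$ families, we give them distinct numbers $\nu(\cdot)\in[J]$.

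**Features.** A feature vector is $x=(z,g,\alpha,\kappa,1)$. Here $z\in\mathbb R^2$ and $\kappa\in\mathbb R$, while $g$ and $\alpha$ are univariate polynomials of degree at most 8 and 1, stored by their coefficients. The dimension is $2+9+2+1+1=15$. For $\delta\in\mathbb R^2$, the expression $x+\delta$ changes only $z$.

For a set $T$ of at most four families, let
$$g_T(u)=-\prod_{A\in T}(u-\nu(A))^2 .$$
We use three directions, each with coordinate sum one:
$$e^+=(0,1),\qquad e^-=(2,-1),\qquad e=\tfrac12(e^++e^-)=(1,0).$$

**Ladders.** Let $A\neq B$ be groups and $\delta$ a direction. Take a base point $p$ with $z=0$, $\alpha(\nu(A))=0$ and $\alpha(\nu(B))=M+1$. The *ladder* $(A,B,\delta)$ consists of the examples
$$\big(p+j\delta,\ (A,j)\big),\qquad \big(p+(j-M-1)\delta,\ (B,j)\big),\qquad j\in[M].$$
It asks the scores of $A$ to grow faster than those of $B$ along $\delta$.

**Circuit examples.** We include the following ladders. Each has $\kappa=0$ and $g=g_T$, where $T$ consists of its two groups.

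- $(A,O,e^+)$ and $(A,O,e^-)$ for each node $A$.
- $(B,A,e)$ and $(B',A,e)$ for each gate $A=B\wedge B'$.
- $(B,A,e^+)$ and $(B',A,e^-)$ for each gate $A=B\vee B'$.
- $(A,R,e^+)$ for the output gate $A$.

**Block examples.** For each block $v$, let $T_v=\{O,R,S_v\}$. Include a ladder $(R,O,e^+)$ whose base point $p_v$ has $g=J^2g_{T_v}$ and $\kappa=1$. Enumerate the inputs of $v$, and give the $i$-th input $b$ the position $\tau_b=i/(2|v|)\in(0,\frac12]$. Define
$$r_b=\big((0,\tau_b),\ g_{T_v\cup\{b\}},\ \alpha\equiv-\tau_b,\ 1,\ 1\big),$$
$$x_b^+=r_b+\sigma e,\qquad x_b^-=2(p_v+\tau_be^+)-x_b^+ .$$
Include $(r_b+je,(b,j))$ for $j\in[M]$, together with $(x_b^+,\hat b)$ and $(x_b^-,\hat b)$. This completes the sample.

## 4 Optimization with Pairwise Classifiers

We now keep linear classifiers as the benchmark but let the learner output votes of halfspaces.

**Theorem 2.** *Let $\rho\in[d]$ and $\varepsilon,\delta\in(0,\frac12)$. There is a randomized algorithm that draws $n=\tilde O(m^2d\log(1/\delta)/\varepsilon)$ examples from an arbitrary distribution and runs in time $2^{O(d/\rho)}\mathrm{poly}(n)$. With probability at least $1-\delta$, its output $f$ satisfies*
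$$\mathrm{err}_{3200\rho k}(f)\le1600\,\rho\cdot\mathrm{opt}_k+\varepsilon\qquad\text{for all }k\ge1 .$$
*The classifier $f$ can be evaluated in polynomial time.*

With $\rho=\lceil d/\ln(3d)\rceil$, the running time is polynomial in all parameters. In fixed dimension we may take $\rho=1$. In particular, 6400 guesses suffice for the distributions of Theorem 1, however many classes there are. We have not optimized the constants.

### 4.1 Weights in the Top-K Simplex

A *pairwise classifier* $h$ has a function $h_{yj}:\mathbb R^d\to\{\pm1\}$ for every $y\ne j$, with $h_{jy}=-h_{yj}$. Class $y$ *loses* to $j$ at $x$ if $h_{yj}(x)=-1$. We call $h$ *basic* if, for each $y<j$, there is a vector $w$ such that $h_{yj}(x)=1$ exactly when $\langle w,x\rangle>0$.

Given a sample $(x_i,y_i)_{i\in[n]}$, we put weights on the pairs $(i,j)$ with $j\ne y_i$. For $K<m$ and $r\in[n]$, let $\mathcal P(K,r)$ be the set of probability vectors $p$ with
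$$p_{ij}\le\frac1K\sum_lp_{il},\qquad \sum_lp_{il}\le\frac1r .$$
Each row of $p$ thus lies in the top-$K$ simplex $\Delta_K^\alpha(1/r)$ of [1], [2].

Call $(i,j)$ *misordered* by a linear classifier $f$ if $f_j(x_i)\ge f_{y_i}(x_i)$. Suppose $f$ makes $E$ top-$k$ errors on the sample. Those $E$ rows have mass at most $1/r$ each, and every other row has at most $k-1$ misordered entries. Hence, for every $p\in\mathcal P(K,r)$,
$$p(\text{misordered pairs})\le\frac Er+\frac{k-1}K. \tag{1}$$
The magnitudes of the scores do not appear in (1). This is how we avoid the difficulty with large wrong scores described in [1].

**Lemma 2.** *Let $p$ be a distribution on pairs, and suppose some linear classifier misorders mass at most $1/(200\rho)$. In time $2^{O(d/\rho)}\mathrm{poly}(n,m,d,\log(1/\delta'))$ one can find, with probability $1-\delta'$, a basic $h$ with*
$$p\{(i,j):h_{y_ij}(x_i)=-1\}\le0.235 .$$

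### 4.2 The Algorithm

Let $H$ denote entropy, and let $T$ be the smallest odd integer above $8\ln(nm)$. For given $K$ and $r$, start with $\mu=0$ and repeat the following steps $T$ times.

1. *Weights.* Let $p^*$ maximize $H(p)-\frac12\langle p,\mu\rangle$ over $\mathcal P(K,r)$. Compute a distribution within total variation distance $1/(100m)$ of $p^*$ by convex programming.
2. *Weak learning.* Apply the procedure of Lemma 2 to this distribution to obtain $h$.
3. *Update.* Set $\mu_{ij}\leftarrow\mu_{ij}+h_{y_ij}(x_i)$.

For each pair of classes, take the majority of the $T$ classifiers. The *list* at $x$ consists of the classes that lose to fewer than $K$ others.

**Proposition 2.** *Every list has fewer than $2K$ classes. Suppose some linear classifier makes $E$ top-$k$ errors on the sample, and let $K=400\rho k<m$ and $r=400\rho E+1\le n$. Then, with probability at least $1-T\delta'$, the lists miss at most $400\rho E$ training labels.*

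To obtain one ranking, consider each $k=1,2,4,\dots$ with $K=400\rho k<m$. Run the algorithm for every $r\in[n]$, and keep the list predictor $\Lambda_k$ that misses the fewest training labels. Rank the members of $\Lambda_1(x)$ first, then the new members of $\Lambda_2(x)$, then those of $\Lambda_4(x)$, and so on. The remaining classes come last, and ties are broken by index.

## 5 Dependence on the Dimension

We finally show that a polynomial factor in $d$ is needed, whatever form the output takes. A *statistical query* learner sees the distribution only through expectations of functions with values in $[-1,1]$, each reported up to a given tolerance. For general learners we use continuous LWE, whose hardness is supported by a quantum reduction from worst-case lattice problems [25].

**Assumption 1.** Let $w$ be a uniformly random unit vector in $\mathbb R^N$. A sample is a pair $(u,z)$ with
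$$u\sim\mathcal N\big(0,\tfrac1{2\pi}I\big),\qquad z=2\sqrt N\langle w,u\rangle+\eta \bmod 1,\qquad \eta\sim\mathcal N\big(0,\tfrac1{2\pi N^2}\big).$$
There is $\lambda>0$ such that every algorithm running in time $2^{\lambda N}$ has, for all large $N$, advantage below $1/4$ in distinguishing these samples from samples with $z$ uniform and independent of $u$.

**Theorem 3.** *For every $L\ge1$ there are an integer $k$, a constant $c>0$, and a sequence of pairs $(d,m)$ with $d\to\infty$, $m$ even and $d^c\le m\le d$, with the following property. For all large $d$ in the sequence, neither kind of learner below achieves $\mathrm{err}_{m/2}\le1/10$ with probability $9/10$ on every top-$k$ separable distribution:*

1. *a learner making at most $d^L$ statistical queries of tolerance $d^{-L}$;*
2. *under Assumption 1, a learner whose training and prediction times are at most $d^L$.*

Since $k$ does not depend on $d$, neither kind of learner can guarantee small error with $k\,d^{o(1)}$ guesses.

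## 6 Conclusion

Linear separability becomes hard to exploit as soon as two guesses are allowed. If P ≠ NP, an efficient method that outputs a linear classifier needs polynomially many guesses in the number of classes, even in dimension 15. Pairwise classifiers trained over the top-$K$ simplex need $O(dk)$ guesses, and some polynomial dependence on $d$ is necessary under the conditions of Theorem 3.

Several questions remain open. Theorem 1 uses very small margins and inverse polynomial error, and it does not address a fixed margin or a fixed error. The best exponent of $d$ is unknown. We also do not know whether a learner with arbitrary output can achieve $K=k=2$ in polynomial time. That problem contains the learning of intersections of two halfspaces.

## References

[1] M. Lapin, M. Hein, B. Schiele, "Analysis and optimization of loss functions for multiclass, top-k, and multilabel classification," arXiv:1612.03663.

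[2] M. Lapin, M. Hein, B. Schiele, "Top-k multiclass SVM," NIPS, 2015.

[3] F. Yang, S. Koyejo, "On the consistency of top-k surrogate losses," ICML, 2020.

[4] J. Finocchiaro, R. Frongillo, E. Goodwill, A. Thilagar, "Consistent polyhedral surrogates for top-k classification and variants," ICML, 2022.

[5] A. Mao, M. Mohri, Y. Zhong, "Top-k classification and cardinality-aware prediction," arXiv:2403.19625.

[6] M. Charikar, C. Pabbaraju, "A characterization of list learnability," STOC, 2023.

[7] C. Pabbaraju, "The optimal sample complexity of multiclass and list learning," arXiv:2604.24749.

[8] S. Moran, O. Sharon, I. Tsubari, S. Yosebashvili, "List online classification," COLT, 2023.

[9] S. Clémençon, R. Vogel, "A multiclass classification approach to label ranking," arXiv:2002.09420.

[10] N. Megiddo, "On the complexity of polyhedral separability," Discrete Comput. Geom., 1988.

[11] S. Arora, L. Babai, J. Stern, Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," JCSS, 1997.

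[12] I. Dinur, S. Safra, "On the hardness of approximating label-cover," Inf. Process. Lett., 2004.

[13] C. Umans, "Hardness of approximating $\Sigma_2^p$ minimization problems," FOCS, 1999.

[14] L. Barto, M. Kozik, "Combinatorial gap theorem and reductions between promise CSPs," SODA, 2022.

[15] "Public key encryption from subexponential worst-case hardness of $n^{1/2-\varepsilon}$-GapSVP, which is NP-complete," arXiv:2612.40922.

[16] R. Schapire, Y. Singer, "Improved boosting algorithms using confidence-rated predictions," Mach. Learn., 1999.

[17] S. Shalev-Shwartz, Y. Singer, "On the equivalence of weak learnability and linear separability," Mach. Learn., 2010.

[18] M. Kearns, M. Li, "Learning in the presence of malicious errors," SIAM J. Comput., 1993.

[19] S. Tiegel, "Improved hardness results for learning intersections of halfspaces," COLT, 2024.

[20] I. Diakonikolas, M. Ma, L. Ren, C. Tzamos, "Statistical query hardness of multiclass linear classification with random classification noise," arXiv:2502.11413.

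[21] J. Aspnes, R. Beigel, M. Furst, S. Rudich, "The expressive power of voting polynomials," Combinatorica, 1994.

[22] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren, "Cryptographic hardness of learning halfspaces with Massart noise," NeurIPS, 2022.

[23] S. Tiegel, "Hardness of agnostically learning halfspaces from worst-case lattice problems," COLT, 2023.

[24] T. Schaefer, "The complexity of satisfiability problems," STOC, 1978.

[25] J. Bruna, O. Regev, M. J. Song, Y. Tang, "Continuous LWE," STOC, 2021.

[26] M. Anthony, J. Shawe-Taylor, "A result of Vapnik with applications," Discrete Appl. Math., 1993.

## Appendix A: Proofs from § 3

### A.1 Proof of Lemma 1

Choose a prime $q$ with $4NK^2\le q\le8NK^2$. For $\ell\in\mathbb F_q^N$ and $\omega\in\{0,1\}^i$, write $\ell(\omega)=\sum_{l\le i}\ell_l\omega_l$. Let $\mathcal F$ consist of the fingerprints $\varphi_t=(1,t,\dots,t^{N-1})$ for $t\in\mathbb F_q$, and the indicator vectors $\ell_C$ of the clauses. Then $|\mathcal F|\le2q$. Since $q>3$, an assignment $\omega$ satisfies $C$ exactly when $\ell_C(\omega)=1$.

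Two distinct strings of equal length at most $N$ have the same fingerprint for fewer than $N$ values of $t$. As $\binom{2K}2N<q$, we obtain:

(∗) On any set of at most $2K$ such strings, some $\varphi_t$ is injective.

**The circuit.** There is a block for each $(i,t)\in[N]\times\mathbb F_q$. Its inputs are $I[i,t,a,\beta]$ for $a\in\mathbb F_q$ and $\beta\in\{0,1\}$.

For $\ell,\ell'\in\mathcal F$ and $c,c'\in\mathbb F_q$, let $G_0[\ell,c;\ell',c']$ be true exactly when $c=c'=0$. For $i\ge1$, let
$$G_i[\ell,c;\ell',c']=\bigwedge_t\bigvee_{a,\beta}\Big(I[i,t,a,\beta]\wedge G_{i-1}[\varphi_t,a;\ell,c-\beta\ell_i]\wedge G_{i-1}[\varphi_t,a;\ell',c'-\beta\ell'_i]\Big).$$
The output is
$$\bigwedge_t\bigvee_a\bigwedge_CG_N[\varphi_t,a;\ell_C,1].$$
With fan-in two, the size is $O(Nq^6)=O(N^7K^{12})$.

**Part 1.** Let $\omega$ satisfy the formula. In block $(i,t)$, make only $I[i,t,\varphi_t(\omega_{<i}),\omega_i]$ true. By induction on $i$, the gate $G_i[\ell,\ell(\omega_{\le i});\ell',\ell'(\omega_{\le i})]$ is true for all $\ell,\ell'$. Hence the output is true.

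**Part 2.** Fix an accepted assignment with at most $2K$ true inputs per block. We define sets $\Omega_i\subseteq\{0,1\}^i$ of size at most $2K$. Let $\Omega_0$ contain the empty string. Given $\Omega_{i-1}$, use (∗) to choose $t_i$ with $\varphi_{t_i}$ injective on it, and put
$$\Omega_i=\{(\omega,\beta):\ \omega\in\Omega_{i-1},\ I[i,t_i,\varphi_{t_i}(\omega),\beta]\text{ is true}\}.$$
Distinct elements of $\Omega_i$ correspond to distinct true inputs of block $(i,t_i)$. Thus $|\Omega_i|\le2K$.

We claim that if $G_i[\ell,c;\ell',c']$ is true, then some $\omega\in\Omega_i$ has $\ell(\omega)=c$ and $\ell'(\omega)=c'$. This is clear for $i=0$. For $i\ge1$, take the conjunct $t=t_i$ and a pair $(a,\beta)$ that makes it true. Induction gives $\omega,\omega'\in\Omega_{i-1}$ with
$$\varphi_{t_i}(\omega)=a=\varphi_{t_i}(\omega'),\qquad \ell(\omega)=c-\beta\ell_i,\qquad \ell'(\omega')=c'-\beta\ell_i'.$$
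By injectivity, $\omega=\omega'$. Since $I[i,t_i,a,\beta]$ is true, $(\omega,\beta)$ lies in $\Omega_i$, and the claim follows.

Now choose $\varphi_t$ injective on $\Omega_N$, and let $a$ make conjunct $t$ of the output true. By the claim, each clause is satisfied by an element of $\Omega_N$ with fingerprint $a$. Only one element has that fingerprint, so it satisfies every clause.

**Constants.** Remove the constants $G_0$ by propagation. If the output becomes constant, it is false, because the all-false assignment is rejected. The formula is then unsatisfiable by part 1, and we return the AND of all inputs instead. Blocks have $2q>2K$ inputs, so both parts hold in this case too. ∎

### A.2 Proof of Proposition 1

There are $s+2$ groups of size $15Ks$ and at most $s$ single classes. All coordinates have bit length polynomial in $s$ and $\log K$.

**Part 1.** Fix an accepted assignment with one true input per block. We first choose a slope $\xi_A\in\mathbb R^2$ for each group. Write $\mathrm{val}(A)=\langle\xi_A,e\rangle$. A vector $(a,a)$ has inner product $a$ with each of $e$, $e^+$ and $e^-$.

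- Set $\xi_O=0$ and $\xi_R=(0,1)$.
- For a true input, set $\xi_b=(\Gamma,\Gamma)$ with $\Gamma=2\cdot4^s$.
- For a false input, set $\xi_b=(\gamma,\gamma)$ with $\gamma=1/(80(\sigma+1))$.
- For $A=B\wedge B'$, set $\xi_A=(a,a)$ with $a=\frac12\min\{\mathrm{val}(B),\mathrm{val}(B')\}$.
- For $A=B\vee B'$, define $\xi_A$ by $\langle\xi_A,e^+\rangle=\frac12\mathrm{val}(B)$ and $\langle\xi_A,e^-\rangle=\frac12\mathrm{val}(B')$.

Every node has positive slope along $e^+$ and $e^-$. The nodes feeding an OR gate have slopes of the form $(a,a)$, and so does the output. Every true node has value at least $4^{-s}\Gamma=2$. It follows that $\langle\xi_A-\xi_B,\delta\rangle>0$ for every ladder $(A,B,\delta)$.

Let $\pi(u)=(1+u)^2/4$, and let $\pi_b(u)=\pi(u)-(u-\tau_b)^2/4$ be its tangent at $\tau_b$. This tangent has slope in $(0,1)$, and $\pi_b(-1)<0$ and $\pi_b(1)<1$. Also $\pi(\tau_b)-\tau_b=(1-\tau_b)^2/4$. Therefore
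$$\pi_b(u)<\max\{0,u\}\quad\text{for }|u|\ge1,\qquad \pi(\tau_b)\ge\tau_b+\tfrac1{16}. \tag{2}$$

Put $o_b=\pi(\tau_b)+\frac1{40}$ for inputs and $o_A=0$ for all other groups. Define
$$f_{(A,j)}(x)=\langle\xi_A,z\rangle+\kappa o_A+\Theta\,g(\nu(A))+\eta\big(2j\,(z_1+z_2+\alpha(\nu(A)))-j^2\big),$$
$$f_{\hat b}(x)=\pi_b(z_2)+\frac{z_1}{20\sigma}+\mathbf 1[b\text{ true}]\,\Gamma(\sigma+1)+\Theta\,g(\nu(S_v))\qquad(b\in v).$$
These scores are linear in $x$, because its last coordinate is 1. The sample is finite, so we can take $\eta>0$ small enough to preserve all the strict inequalities below, and then take $\Theta$ sufficiently large.

At each example, $g$ vanishes at the numbers of certain *active* families and is negative at all other numbers in $[J]$. For $x_b^-$ this follows from
$$g(u)=g_{T_v}(u)\big(2J^2-(u-\nu(b))^2\big),$$
so its active families are those in $T_v$. The family of the label is always active. For large $\Theta$, the label beats every class of an inactive family.

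At an example labelled $(A,j)$, we have $z_1+z_2+\alpha(\nu(A))=j$. The expression $2j'j-j'^2$ is uniquely maximized at $j'=j$, so the label beats the rest of its group.

It remains to compare the label with the other active classes, ignoring the $\eta$ terms. In the examples of block $v$, we disregard the one true single class of $v$ unless it is the label.

- *Circuit ladders.* The score of $A$ minus the score of $B$ at $p+t\delta$ is $t\langle\xi_A-\xi_B,\delta\rangle$, which has the required sign.
- *Block ladders.* Here $z_1=0$ and $|z_2|\ge1$. The label scores $\max\{0,z_2\}$. It beats the other reference group and, by (2), every false single class.
- *The points $r_b+je$.* The label scores at least $\pi(\tau_b)+\frac1{40}$. The reference groups score at most $\tau_b$. False single classes score at most $\pi(\tau_b)+\frac1{80}$, because $j\le\sigma/4$.
- *The points $x_b^\pm$.* Here $z=(\pm\sigma,\tau_b)$. The label beats all other false single classes, since $\pi_b(\tau_b)>\pi_{b'}(\tau_b)$ for $b'\ne b$. It scores at least $\pi(\tau_b)-\frac1{20}>\tau_b$, so it beats $O$ and $R$. Group $b$ is active only at $x_b^+$. There the label leads it by at least $\frac1{20}-\frac1{40}-\frac1{80}>0$ if $b$ is false, and by at least $\frac1{40}$ if $b$ is true.

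Every label thus strictly beats all other classes with at most one exception. The sample is top-2 separable.

**Part 2.** Let $f$ be linear with no top-$K$ error on the sample.

*Representatives.* Choose a class $(A,j_A)$ from each group, independently and uniformly, and write $f_A$ for its score. We require the following strict comparisons.

- In each ladder, each of the two representatives beats the other at its own example.
- For each input $b$, we have $f_b>f_O$ at $r_b+j_be$, $\ f_{\hat b}>f_b$ at $x_b^+$, and $f_{\hat b}>f_O$ at $x_b^-$.

Each comparison is between the label of an example and an independently chosen member of a group that does not contain that label. It fails with probability at most $(K-1)/M$. There are at most $6s$ ladders, and hence at most $15s$ comparisons. Since $M=15Ks$, some choice satisfies them all. Fix such a choice, and subtract $f_O$ from every score so that $f_O=0$.

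*Evaluating the circuit.* Let $\xi_A$ now denote the $z$-part of the weight vector of $f_A$, and let $\mathrm{val}(A)=\langle\xi_A,e\rangle$. In a ladder $(A,B,\delta)$, the function $f_A-f_B$ passes from negative to positive along $\delta$. Hence $\langle\xi_A-\xi_B,\delta\rangle>0$. This has four consequences.

- The number $U=\langle\xi_R,e^+\rangle$ is positive, and every node has positive slope along $e^+$ and $e^-$.
- The output has value greater than $U/2$.
- If $A=B\wedge B'$, then $\mathrm{val}(A)<\min\{\mathrm{val}(B),\mathrm{val}(B')\}$.
- If $A=B\vee B'$, then $\mathrm{val}(A)<\frac12\langle\xi_B,e^+\rangle+\frac12\langle\xi_{B'},e^-\rangle<\mathrm{val}(B)+\mathrm{val}(B')$.

Make an input true exactly when its value exceeds $\theta=2^{-s}U$. The height of a node is the length of the longest path to it from an input. By induction, a node of height $h$ with value above $2^h\theta$ is true. The output has height at most $s-1$, so the assignment is accepted.

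*Counting true inputs.* Fix a block $v$. Let $x_O$ and $x_R$ be the examples of the two representatives in its ladder. Then $x_R=x_O+te^+$ with $0<t\le2M$. Since $f_R(x_O)<0$, we have $f_R(x_R)<2MU$. Also $f_O(x_O)=0$. So both examples give their labels a score below $2MU$.

Let $b\in v$ be true. Since $f_b(r_b+j_be)>0$,
$$f_{\hat b}(x_b^+)>f_b(x_b^+)>(\sigma-M)\theta=4MU .$$
Moreover, $f_{\hat b}(x_b^-)>0$. Averaging gives $f_{\hat b}(p_v+\tau_be^+)>2MU$. This point lies on the segment from $x_O$ to $x_R$. Hence $f_{\hat b}$ exceeds $2MU$ at one of the two endpoints, and $\hat b$ outranks the label there. Each endpoint admits at most $K-1$ such classes, so the block has at most $2K-2$ true inputs. ∎

### A.3 Proof of Theorem 1

Apply Lemma 1 and then Proposition 1 with $K=N^{15}$. The number of classes is
$$m=O(Ks^2)=O(N^{14}K^{25}),$$
which is at most $K^{26}$ for large $N$. A satisfiable formula gives a top-2 separable sample. An unsatisfiable formula gives a sample that is not top-$K$ separable.

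For the last statement, run the learner on the uniform distribution over the $n$ constructed examples with $\varepsilon=1/(2n)$, and stop it at its time bound. Accept if it returns a linear classifier with no top-$K$ error on the sample. Satisfiable formulas are accepted with probability at least $2/3$, and unsatisfiable formulas are never accepted. ∎

## Appendix B: Proofs from § 4

### B.1 Proof of Lemma 2

Partition the pairs $(i,j)$ according to the unordered pair of classes $\{y_i,j\}$. Each part is a binary problem, in which $(i,j)$ asks for $\langle w,a\rangle>0$ with $a=x_i$ if $y_i<j$ and $a=-x_i$ otherwise. Call a pair *clean* if the assumed linear classifier does not misorder it. In each part, the clean constraints can all be satisfied together.

Call a part *good* if at most a fraction $1/(20\rho)$ of its mass is misordered. By Markov's inequality, the other parts have total mass at most $1/10$.

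In each part, draw $20d$ pairs from the conditional distribution. Compute the minimum-norm $w$ with $\langle w,a\rangle\ge1$ on these pairs, taking $w=0$ if there is none. In a good part, all draws are clean with probability at least
$$(1-1/(20\rho))^{20d}\ge e^{-2d/\rho}.$$

Condition on this event, so that the draws are independent clean pairs. For any $20d+1$ clean pairs, the optimality conditions and Carathéodory's theorem express the minimum-norm solution as a nonnegative combination of at most $d$ active constraint vectors. Deleting any other constraint leaves the solution unchanged. By exchangeability, the expected error of $w$ on clean pairs is at most $d/(20d+1)<1/20$. With probability at least $1/2$ this error is at most $1/10$, and the error on the whole part is then at most $3/20$.

Repeat $\lceil2e^{2d/\rho}\ln(m^2/\delta')\rceil$ times per part, and keep the vector of least weighted error. With probability $1-\delta'$, every good part has error at most $3/20$. The total error is then at most $\frac1{10}+\frac9{10}\cdot\frac3{20}=0.235$. ∎

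### B.2 Proof of Proposition 2

A list of $l$ classes has $l(l-1)/2$ losses among its own members, and each member has at most $K-1$ losses. Hence $l\le2K-1$.

For the stated $K$ and $r$, the bound (1) is at most $1/(200\rho)-1/K$. The approximation in step 1 adds at most $1/(100m)<1/K$, so Lemma 2 applies in every round. With probability $1-T\delta'$, all $T$ calls succeed. Each then has error at most $0.235+0.01<1/4$ under $p^*$. Writing $a_{ij}=h_{y_ij}(x_i)$, we get $\langle p^*,a\rangle\ge1/2$.

Define
$$\Phi(\mu)=\max_{p\in\mathcal P(K,r)}\Big\{H(p)-\tfrac12\langle p,\mu\rangle\Big\}.$$
The uniform distribution is feasible, so the maximizer $p^*$ has full support. First-order optimality gives, for every feasible $p$,
$$H(p)-\tfrac12\langle p,\mu\rangle\le\Phi(\mu)-\mathrm{KL}(p\,\|\,p^*).$$
The Gibbs variational inequality and Hoeffding's lemma give
$$-\tfrac12\langle p,a\rangle-\mathrm{KL}(p\,\|\,p^*)\le\ln\sum_{i,j}p^*_{ij}e^{-a_{ij}/2}\le-\tfrac12\langle p^*,a\rangle+\tfrac18\le-\tfrac18 .$$
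Together these show $\Phi(\mu+a)\le\Phi(\mu)-1/8$. Since $\Phi(0)\le\ln(nm)$, the final $\mu$ has $\Phi(\mu)<0$. Entropy is nonnegative, so $\langle p,\mu\rangle>0$ for every $p\in\mathcal P(K,r)$.

Suppose the lists missed $r$ training labels. Each of these $r$ rows would have at least $K$ negative entries of $\mu$. The uniform distribution on $K$ such entries from each row is feasible and has $\langle p,\mu\rangle<0$, a contradiction. Thus at most $r-1=400\rho E$ labels are missed. ∎

### B.3 Proof of Theorem 2

Fix a power of two $k$ with $400\rho k<m$. Before sampling, fix a linear classifier with top-$k$ error at most $\mathrm{opt}_k+1/n$, and let $E$ count its training errors. Each estimate below is taken with failure probability $\delta/(3m)$. A Chernoff bound gives
$$E/n\le2\,\mathrm{opt}_k+O(\log(m/\delta)/n).$$
By Proposition 2, $\Lambda_k$ misses at most $400\rho E$ training labels. This holds trivially when $400\rho E+1>n$.

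Every possible list predictor is determined by $T\binom m2$ homogeneous halfspaces. By Sauer's lemma, the events "the label is not in the list" induce at most $\Pi=(2n+1)^{dTm^2}$ patterns on any $2n$ examples.

The relative deviation bound [26] states that, with probability at least $1-4\Pi e^{-nt^2/4}$, every such event satisfies $P-\hat P\le t\sqrt P$. Here $P$ is its probability and $\hat P$ its empirical frequency. This implies $P\le2\hat P+t^2$. Combining the estimates and using $\rho\le d$,
$$\Pr[y\notin\Lambda_k(x)]\le1600\rho\,\mathrm{opt}_k+O\Big(\frac{m^2dT\log n+d\log(m/\delta)}n\Big).$$
For the stated $n$, the last term is at most $\varepsilon$. A union bound covers all the powers of two.

For arbitrary $k$, let $k'\in[k,2k)$ be a power of two. If $400\rho k'\ge m$, then $3200\rho k\ge m$ and the error is zero. Otherwise, all members of $\Lambda_{k'}(x)$ appear within the first
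$$800\rho\,(1+2+4+\dots+k')<3200\rho k$$
positions of the ranking. Since $\mathrm{opt}_{k'}\le\mathrm{opt}_k$, the bound follows. The algorithm makes $O(nT\log m)$ calls to Lemma 2 and to a convex solver, which gives the running time. ∎

## Appendix C: Proofs from § 5

### C.1 Proof of Theorem 3

**Parameters.** Fix a small $\beta>0$ and let $N\to\infty$. Set
$$D=\lceil\beta N\rceil+2,\qquad m=2^{\lfloor\beta^2N/2\rfloor},\qquad k=\lceil2/\beta^2\rceil .$$
An example has a uniform label $y\in[m]$ and $m$ blocks of $N+1$ coordinates, independent given $y$. Its features are the monomials of degree at most $4D+2$ in each block. Thus
$$d=m\binom{N+4D+3}{4D+2}=2^{O(\beta\log(1/\beta))N}.$$
Choose $\beta$ so that $d^{3L+3}\le2^{N/2}$ for large $N$. For part 2, also require $d^{3L+3}\le2^{\lambda N}$. Then $m\ge d^c$ for a constant $c>0$.

**Separability.** In both parts, block $j$ has a hidden affine function $t_j$ with two properties.

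- (a) With probability $1-e^{-\Omega(N^2)}$, the value $t_y$ is within $1/8$ of $\mathbb Z+\frac12$, and every other $t_j$ is within $1/8$ of $\mathbb Z$.
- (b) Given $y$, each event $|t_j|>D$ has probability at most $2^{-\beta^2N}$.

Let
$$f_j=\prod_{i=-D}^D\Big((t_j-i)^2-\tfrac1{16}\Big),$$
which is linear in the features. On the event in (a), $f_y>0$, while $f_j<0$ for every $j\ne y$ with $|t_j|\le D$. By (b) and independence, the probability that at least $k$ blocks have $|t_j|>D$ is at most $(m2^{-\beta^2N})^k\le2^{-N}$.

Conditioning on an event of probability at least $1-2^{1-N}$ therefore makes the distribution exactly top-$k$ separable. This changes query expectations by at most $2^{2-N}$, and it changes the law of $d^L+1$ examples by $o(1)$ in total variation.

**Part 1.** Choose $s_1,\dots,s_m$ independently and uniformly from the nonzero vectors in $\{0,1\}^N$. Block $j$ is a uniform $u_j\in\{0,1\}^N$, padded with a zero and conditioned on $\langle s_j,u_j\rangle$ being odd if $j=y$ and even otherwise. Put
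$$t_j=\langle s_j,u_j\rangle/2-\lfloor\|s_j\|_1/4\rfloor .$$
Property (a) always holds. Hoeffding's inequality bounds the probability in (b) by $4e^{-8\beta^2N}$, which suffices.

Let the null distribution have no parity conditions, and fix a query. Impose the conditions one block at a time. Step $j$ changes the expectation by the Fourier coefficient at $s_j$ of a function of $u_j$ that is bounded by 1 and does not depend on $s_j$. By Parseval's identity, this change has mean square at most $1/(2^N-1)$. Hence, with $\tau=d^{-L}$, the total change exceeds $\tau/2$ with probability at most
$$\frac{4m^2}{\tau^2(2^N-1)} .$$

Fix the learner's random bits and run it with null answers. Append a query for the top-$(m/2)$ accuracy of its output, which is at most $1/2$ under the null. By a union bound, with probability $1-o(1)$ over the $s_j$, all these null answers are within $\tau$ of their values on the separable distribution. The run is then valid, and its output has accuracy at most $1/2+\tau$. Averaging over the random bits gives a choice of the $s_j$ on which the learner succeeds with probability $o(1)$.

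**Part 2.** Let each block be a fresh sample $(u_j,z_j)$ from Assumption 1. Add $1/2$ modulo 1 to $z_y$, clip all coordinates to $[-N,N]$, and round them to $N$ binary places. The features then have $\mathrm{poly}(N)$ bits. Put
$$t_j=2\sqrt N\langle w,u_j\rangle-z_j .$$
Gaussian tail bounds give (a). Before clipping and rounding, $2\sqrt N\langle w,u_j\rangle$ has variance $2N/\pi$. The probability in (b) is therefore at most $2e^{-\pi\beta^2N/4}+e^{-\Omega(N^2)}$. This suffices because $\pi/4>\ln2$.

Train the learner on such examples, and accept if its output makes no top-$(m/2)$ error on one fresh example. For continuous LWE samples, a successful learner leads to acceptance with probability at least $0.81-o(1)$. For uniform $z$, the label is independent of the features, and the acceptance probability is at most $1/2$. The test takes time at most $d^{L+3}\le2^{\lambda N}$, which contradicts Assumption 1. ∎
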